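\documentclass[final,1p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LE}{L_{\mathrm{Ext}}}
\newcommand{\LI}{L_{\mathrm{Int}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathrm{Ls}}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{Projective families of distributions on domains with function symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A statistical relational model is projective if enlarging its input does not change what it says about the elements already present.
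For relational input, every projective family of distributions has an Aldous--Hoover--Kallenberg (AHK) representation, with independent randomness for every subset of the domain.
We ask what becomes of this theorem when the input has function symbols.
Elements can then be determined by other elements, and the substructures of an input can form any finite lattice.
We prove that the theorem holds for function symbols of all arities, with independent randomness for every substructure.
It also holds for families defined only on a class with free amalgamation, or on a class in which free amalgams can be completed, such as the finite quasigroups or the Steiner triple systems.
Finally, we determine which connected denial constraints on relational input preserve the theorem.
In particular, a table with a key admits the representation theorem when it is declared as a function, but not when it is declared as a relation.
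\end{abstract}

\begin{keyword}
Projectivity \sep Function symbols \sep Exchangeability \sep AHK representation \sep Integrity constraints \sep Statistical relational artificial intelligence
\end{keyword}

\end{frontmatter}

\section{Introduction}

A model in statistical relational artificial intelligence is written once and then applied to many databases.
Given a database, it returns a probability distribution over the ways of adding further, intensional relations to it.
The model is \emph{projective} if this distribution, restricted to a substructure, is the one that the model would have returned for that substructure alone.
Queries can then be answered without grounding the model on the whole input.

Projective models are described by Aldous--Hoover--Kallenberg (AHK) representations.
Attach an independent random variable to every set of domain elements, and decide each intensional atom from the input data and the random variables on its own arguments.
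Jaeger and Schulte \cite{JS20} showed that every projective family on unstructured domains arises in this way, and Weitk\"amper \cite{W23} extended this to relational databases as input.
He deduced that an intensional predicate cannot react to input data of higher arity than its own \cite[Corollary 2]{W23}.

Many databases also contain \emph{functions}, in the form of keys and references.
A substructure has to be closed under these functions, so that projectivity becomes a weaker requirement and covers more models.

\begin{example}\label{ex:lead}
Consider the following domains.
\begin{enumerate}[label=\alph*.,ref=\alph*]
\item\label{ex:ped} In a pedigree, partial functions give the mother and the father of a person.
Founders receive independent genotypes, which are passed on by Mendel's laws.
On an ancestor-closed set of persons, the distribution does not depend on the rest of the pedigree.
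So the model is projective, although a unary output depends on the links between persons.
\item\label{ex:broker} In a trade network, a partial function $\mathrm{broker}(x,y)$ gives the firm through which $x$ sells to $y$.
Whether the delivery is late depends on the hidden reliabilities of all three firms.
This model is projective too.
Since a firm can play any of the three roles, two of three firms may determine the third in every possible way.
\item\label{ex:design} In a designed experiment, the input is a Latin square or a Steiner triple system, that is, a total binary function subject to algebraic laws.
A model of the responses is projective if it is consistent with passing to subdesigns.
\end{enumerate}
\end{example}

This raises the question studied here: \emph{what are the projective families when the input has function symbols?}
The natural candidates attach an independent random variable to every substructure, and decide an atom from the substructure that its arguments generate.
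It is not evident that there are no others, and on some classes of algebras there are.
A random linear form on a finite vector space is projective but cannot be produced in this way (Example \ref{ex:vector}).

The known arguments do not apply.
The proof in \cite{W23} makes the input random and then uses the classical theorem on exchangeable arrays.
But an exchangeable random function on an infinite domain almost surely returns one of its arguments, because all other values are equally likely.
Direct proofs of the classical theorem replace some elements by fresh copies and keep the rest fixed.
This is impossible when the fixed elements generate the others.

We show that the natural answer is nevertheless correct for every finite vocabulary, and for every class of inputs closed under free amalgamation (Theorem \ref{thm:free}).
We then extend it to classes that have no free amalgams, including the quasigroups and Steiner triple systems of Example \ref{ex:lead}.\ref{ex:design} (Theorem \ref{thm:completable}).
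As a consequence, determinate probabilistic logic programs with terms in their clause bodies approximate all projective families on total structures.
Lastly, we determine which connected denial constraints on relational input preserve the representation theorem (Theorem \ref{thm:denial}).
This shows that functions cannot be traded for their graphs.

\section{Preliminaries}

We fix our notation for structures and for families of distributions.

\subsection{Logical preliminaries}

\emph{Throughout, $\LE$ is a finite vocabulary of relation and function symbols, and $\LI$ extends $\LE$ by finitely many relation symbols, called intensional.}
Constants count as nullary function symbols.

A \emph{structure} is a finite, possibly empty set with a relation for every relation symbol of $\LE$ and a partial function for every function symbol.
It is \emph{total} if all these functions are total.
We use the same letter for a structure and its domain.
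A subset $B$ of $A$ is a \emph{substructure}, written $B\le A$, if it contains all values that the functions of $A$ take on tuples from $B$.
It carries the induced relations and functions.
We write $B<A$ if also $B\ne A$.
An \emph{embedding} is an isomorphism onto a substructure.
Intersections of substructures are substructures, and $\gen{\vec a}$ denotes the least substructure containing the tuple $\vec a$.
A tuple is \emph{blank} if no relation holds of it and no function is defined on it.

\begin{definition}
Let $A_1,\dots,A_p$ be structures, any two of which intersect exactly in a common substructure $Z$.
Their \emph{free amalgam over $Z$} is the structure on $\bigcup_s A_s$ in which a tuple contained in some $A_s$ is interpreted as in $A_s$, and all other tuples are blank.

An \emph{input class} is a nonempty class of structures closed under isomorphisms and substructures.
It is \emph{free} if it is closed under free amalgams.
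\end{definition}

In a free amalgam, the union of $Z$ with any selection of the $A_s$ is a substructure.

\begin{example}
The class of all structures is free, and so is the class of pedigrees in which nobody is their own ancestor.

If all function symbols are at most unary, unions of substructures are substructures, and the lattice of substructures is distributive.
With a binary symbol this fails.
If any two of $a,b,c$ have the third as their broker, the proper nonempty substructures of $\{a,b,c\}$ are the three singletons.
In fact, every finite lattice occurs.
Equip it with its least element, its join and the maps $x\mapsto x\wedge c$.
The substructures are then its principal ideals.
\end{example}

\subsection{Probabilistic preliminaries}

Let $\Omega_A$ be the finite set of expansions of $A$ to $\LI$, the \emph{possible worlds} on $A$.
An embedding $\iota:B\to A$ induces a restriction map $\iota^*:\Omega_A\to\Omega_B$.
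The following is the definition of \cite{W23}, read for our structures.

\begin{definition}
A \emph{projective family} $(P)$ on an input class $\K$ consists of a distribution $P_A$ on $\Omega_A$ for every $A\in\K$, such that $\iota^*$ maps $P_A$ to $P_B$ for every embedding $\iota:B\to A$.
\end{definition}

We use two standard facts.
First, if $\mathcal G_1,\dots,\mathcal G_k$ are $\sigma$-algebras on a probability space, then the products $g_1\cdots g_k$ of bounded $\mathcal G_i$-measurable functions span a dense subspace of $L^2(\bigvee_i\mathcal G_i)$.
Second, for random elements $X,Y$ of standard Borel spaces there is a Borel function $\Psi$ such that $(X,\Psi(X,V))$ is distributed as $(X,Y)$, where $V$ is uniform on $[0,1]$ and independent of $X$ \cite[Lemma 3.22 and Theorem 6.3]{K02}.
We say that $\Psi$ \emph{samples $Y$ given $X$}.

\section{Projectivity on domains with function symbols}\label{sec:free}

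A \emph{listing} in $A$ is a tuple without repetitions whose entries form a substructure of $A$.
Let $\Ls(A)$ be the set of listings in $A$.
We give a substructure one uniform variable for each of its listings, which removes the need for an equivariance condition.

\begin{definition}\label{def:AHK}
Choose one representative from every isomorphism class of pairs $(B,\vec b)$ with $B=\gen{\vec b}\in\K$.
An \emph{AHK model} on $\K$ consists of a Borel function
\[ f_{R,B,\vec b}:[0,1]^{\Ls(B)}\to\{0,1\} \]
for every representative and every intensional $R$ whose arity is the length of $\vec b$.

It induces a random world on $A\in\K$ as follows.
Let $(U_{\vec e})_{\vec e\in\Ls(A)}$ be independent and uniform on $[0,1]$.
For a tuple $\vec a$ from $A$, there are a unique representative $(B,\vec b)$ and a unique embedding $\iota:B\to A$ with $\iota(\vec b)=\vec a$.
The truth value of $R(\vec a)$ is
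\[ f_{R,B,\vec b}\big((U_{\iota(\vec e)})_{\vec e\in\Ls(B)}\big). \]
We call the model an \emph{AHK representation} of the resulting family of distributions.
\end{definition}

\begin{example}
In Example \ref{ex:lead}.\ref{ex:ped}, the substructure generated by a person consists of that person and their ancestors.
The variables of its listings decide which parental alleles the person inherits.
The genotype is then a function of the variables of all listings within this substructure.
Without function symbols, every subset is a substructure, and we recover the usual kind of AHK representation.
\end{example}

The atoms over a substructure only read the variables of listings in that substructure, and they read them in the same way wherever it is embedded.
Hence every AHK model induces a projective family.
Our main result is the converse.

\begin{theorem}\label{thm:free}
Every projective family on a free input class has an AHK representation.
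In particular, this holds for the class of all structures.
\end{theorem}

The proof occupies the next subsection.
We first note what the theorem says about arbitrary input classes.

\begin{corollary}\label{cor:extend}
A projective family on any input class has an AHK representation if and only if it extends to a projective family on the class of all structures.
\end{corollary}

\begin{proof}
An AHK model on $\K$ is extended by putting $f_{R,B,\vec b}=0$ for $B\notin\K$.
Conversely, an extension has a representation by Theorem \ref{thm:free}, which restricts to $\K$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:free}}

\emph{Fix a free input class $\K$ and a projective family $(P)$ on $\K$.}
We will attach a hidden state to every structure, in such a way that the states of the substructures of an input form a Bayesian network along inclusion.
The required conditional independence is first built in for a special kind of configuration (Lemma \ref{lem:saturate}).
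The main step is an induction showing that this special case implies the general one (Lemma \ref{lem:main}).

Although single elements cannot be copied, a whole structure can be copied over a substructure.
We begin by iterating this operation.

\begin{definition}
Let $I$ be a nonempty finite set, and let $(M_u)_{u\in I^k}$ be structures that all have $B_1,\dots,B_k$ as substructures.
Their \emph{grid along} $\vec B=(B_1,\dots,B_k)$ consists of the pairs $(b,u)$ with $b\in M_u$, where $(b,u)$ and $(b,v)$ are identified if $b\in B_i$ for every $i$ with $u_i\ne v_i$.
Write $\iota_u(b)$ for the class of $(b,u)$.
A tuple contained in some $\iota_u(M_u)$ is interpreted as in $M_u$, and all other tuples are blank.

If $I=\{0,1\}$ and every $M_u$ equals $B$, we call the grid the \emph{cube} $B^{\vec B}$.
\end{definition}

For $u\ne v$, the copies of $M_u$ and $M_v$ overlap in their common substructure $\bigcap_{u_i\neq v_i}B_i$.
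So the grid is well defined, and every $\iota_u$ is an embedding.
For a common substructure $H$ of the $M_u$, put $\tilde H=\bigcup_u\iota_u(H)$.

\begin{lemma}\label{lem:grid}
\begin{enumerate}[label=(\alph*)]
\item $\tilde H$ is a substructure of the grid, and it is the grid of copies of $H$ along $(H\cap B_i)_i$.
Moreover, $\tilde H\cap\iota_u(M_u)=\iota_u(H)$ and $\widetilde{H_1\cap H_2}=\tilde H_1\cap\tilde H_2$.
\item A free input class contains every grid of its members.
\item The cube of $B$ along $(\vec B,H_1,\dots,H_j)$ is the cube of $B^{\vec B}$ along $(\tilde H_1,\dots,\tilde H_j)$, with the same copies of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identification never changes the first coordinate, which gives the two equations.
Hence a tuple from $\tilde H$ either lies in some $\iota_u(H)$ or is blank.
This gives the first sentence.

(b) Use induction on $k$.
The copies with a fixed value of $u_k$ form a grid along $B_1,\dots,B_{k-1}$.
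By (a), the copies of $B_k$ in it form a substructure that does not depend on this value.
The whole grid is the free amalgam of these smaller grids over that substructure.

(c) Both constructions identify the same triples $(b,u,u')$.
In both, a tuple is blank unless it lies in a single copy of $B$.
\end{proof}

\begin{definition}
A \emph{system} assigns a standard Borel probability space $\Xi_A$ to every $A\in\K$ and a measure-preserving Borel map $\iota^*:\Xi_A\to\Xi_B$ to every embedding $\iota:B\to A$, respecting identities and composition.
An \emph{observable on $B$} is a bounded Borel function $f:\Xi_B\to\mathbb R$.
We write $\iota f$ for $f\circ\iota^*$.
For a list $\vec B$ of $k$ substructures of $B$, put
\[ \Lambda_{\vec B}(f)=\E\prod_{\omega\in\{0,1\}^k}\iota_\omega f, \]
where the expectation is taken on the cube $B^{\vec B}$.
\end{definition}

The spaces $(\Omega_A,P_A)$ form a system.
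If $B\le A$, we regard observables on $B$ as observables on $A$, and we write $\F_B$ for the $\sigma$-algebra that they generate.
An expectation can be computed in any structure that contains all the substructures involved.

\begin{lemma}\label{lem:CS}
In any system, let $B,C_1,\dots,C_k\le M$ with $k\ge1$.
Let $f$ be an observable on $B$, and let $g_i$ be an observable on $C_i$ with $|g_i|\le1$.
Then
\[ |\E[f g_1\cdots g_k]|^{2^k}\le\Lambda_{(B\cap C_1,\dots,B\cap C_k)}(f). \]
\end{lemma}

\begin{proof}
Put $F=fg_2\cdots g_k$.
Form the free amalgam of $n$ copies of $M$ over $C_1$, and let $F_1,\dots,F_n$ be the copies of $F$.
Any two copies of $M$ form a substructure isomorphic to the cube $M^{(C_1)}$.
By the Cauchy--Schwarz inequality,
\[ |\E[Fg_1]|^2=\Big|\E\Big[g_1\cdot\frac1n\sum_sF_s\Big]\Big|^2\le\frac1n\E[F^2]+\frac{n-1}{n}\E[\iota_0F\cdot\iota_1F]. \]
Letting $n\to\infty$ gives $|\E[Fg_1]|^2\le\E[\tilde f\tilde g_2\cdots\tilde g_k]$ in $M^{(C_1)}$.
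Here $\tilde f=\iota_0f\cdot\iota_1f$ is an observable on $\tilde B$, and $\tilde g_i=\iota_0g_i\cdot\iota_1g_i$ is an observable on $\tilde C_i$.
By Lemma \ref{lem:grid}(a), $\tilde B=B^{(B\cap C_1)}$ and $\tilde B\cap\tilde C_i=\widetilde{B\cap C_i}$.
This settles $k=1$.
The general case follows by induction and Lemma \ref{lem:grid}(c).
\end{proof}

We need a converse to this inequality.

\begin{definition}
A list $\vec B=(B_1,\dots,B_k)$ of substructures of $B$ is \emph{good} in a system if, for every observable $f$ on $B$ with $\Lambda_{\vec B}(f)\ne0$, there are observables $h_i$ on $B_i$ with $\E[fh_1\cdots h_k]\ne0$.
\end{definition}

\begin{lemma}\label{lem:replace}
Let $B,C_1,\dots,C_k\le M$ with $k\geq 1$, and suppose that the list $(B\cap C_i)_i$ of substructures of $B$ is good.
Let $f$ be an observable on $B$.
\begin{enumerate}[label=(\alph*)]
\item $\E[f\mid\bigvee_i\F_{C_i}]=\E[f\mid\bigvee_i\F_{B\cap C_i}]$.
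\item If $\E[fg_1\cdots g_k]\ne0$ for observables $g_i$ on $C_i$, then there are observables $h_i$ on $B\cap C_i$ with $\E[h_1\cdots h_k\,g_1\cdots g_k]\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f'=\E[f\mid\bigvee_i\F_{B\cap C_i}]$, an observable on $B$.
The difference $f-f'$ is orthogonal to all products $h_1\cdots h_k$, so goodness gives $\Lambda_{(B\cap C_i)_i}(f-f')=0$.
By Lemma \ref{lem:CS}, $f-f'$ is orthogonal to all products $g_1\cdots g_k$, and (a) follows by density.
In (b) we therefore have $\E[f'g_1\cdots g_k]\ne0$, and $f'$ is an $L^2$-limit of linear combinations of products $h_1\cdots h_k$.
\end{proof}

We now describe the lists whose goodness can be arranged directly.

\begin{definition}
A list $\vec B=(B_1,\dots,B_m)$ of substructures is \emph{flat in $B$} if $B$ is a free amalgam of substructures $E_1,\dots,E_p$, the \emph{petals}, over a substructure $Z$, the \emph{core}, and every $B_t$ is the union of $Z$ with some of the petals, possibly none.
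\end{definition}

\begin{lemma}\label{lem:flat}
\begin{enumerate}[label=(\alph*)]
\item Every list with one term is flat.
\item If $\vec B$ is flat in $B$ and $H\le B$, then $(H\cap B_t)_t$ is flat in $H$.
\item If $\vec B$ is flat in $B$, then $B^{\vec B}$ is the free amalgam over $Z$ of the distinct sets $\iota_\omega(E_s)$.
In particular, the list $(\iota_\omega(B))_\omega$ is flat in $B^{\vec B}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the core $B_1$ and the single petal $B$.
For (b), intersect the core and the petals with $H$.
For (c), all copies of $Z$ are identified, since $Z$ lies in every $B_t$.
All elements of $E_s\setminus Z$ belong to the same terms $B_t$.
So two copies of $E_s$ either coincide or meet in $Z$, and copies of different petals meet in $Z$.
A tuple that is not blank lies in one copy of $B$, and there in one petal.
\end{proof}

\begin{lemma}\label{lem:saturate}
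There is a system $(\Xi_A)$ in which all flat lists are good, together with measure-preserving Borel maps $\pi_A:\Xi_A\to(\Omega_A,P_A)$ that commute with restriction along embeddings.
\end{lemma}

\begin{proof}
Let $(Z_n,N_n)_{n\ge0}$ be a sequence of pairs $Z_n\le N_n\in\K$ in which every isomorphism type of such pairs occurs infinitely often.
Let $T_n(A)$ be obtained from $A$ by attaching a new copy of $N_n$ along each embedding $e:Z_n\to A$.
Explicitly, we add an element $(e,x)$ for each such $e$ and each $x\in N_n\setminus Z_n$.
A tuple is blank unless it lies in $A$ or in one of the attached copies.
This is a succession of free amalgams, so $T_n(A)\in\K$.

An embedding $\iota:B\to A$ extends to a map $T_n(\iota):T_n(B)\to T_n(A)$ by $(e,x)\mapsto(\iota\circ e,x)$.
It is an embedding, because any attached copy that does not come from $T_n(B)$ meets the image only within $\iota(B)$.
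Thus $T_n$ is a functor, and the inclusions $A\le T_n(A)$ commute with embeddings.

Define systems of finite probability spaces by
\[ \Xi^0_A=(\Omega_A,P_A),\qquad \Xi^{n+1}_A=\Xi^n_{T_n(A)}, \]
where $\iota$ acts on $\Xi^{n+1}$ as $T_n(\iota)$ acts on $\Xi^n$.
Restriction along $A\le T_n(A)$ gives measure-preserving maps $\Xi^{n+1}_A\to\Xi^n_A$, which commute with embeddings.
Let $\Xi_A$ be their inverse limit, with the measure given by Kolmogorov's extension theorem.
This defines a system, and $\pi_A$ is the projection to $\Xi^0_A$.

The empty list is trivially good.
Let $\vec B$ be a nonempty flat list in $B$ with core $Z$.
By density of products, it suffices to prove
\begin{equation}\label{eq:flat}
|\Lambda_{\vec B}(f)|\le\big\|\,\E[f\mid\textstyle\bigvee_t\F_{B_t}]\,\big\|_1\qquad\text{whenever }|f|\le1.
\end{equation}
Both sides are $L^1$-continuous on such functions.
By martingale convergence, we may therefore assume that $f$ factors through some $\Xi^n_B$.

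Identify $B$ with $\iota_0(B)$.
By Lemma \ref{lem:flat}(c), the cube $B^{\vec B}$ is the free amalgam over $Z$ of $B$ and $N$, where $N$ is the union of $Z$ and the petals not contained in $B$.
If $\omega_t=1$, then $\iota_\omega(B)\cap B\subseteq B_t$, and so $\iota_\omega(B)\subseteq B_t\cup N$.
Increase $n$ until $(Z_n,N_n)\cong(Z,N)$.
Then $B^{\vec B}$ embeds in $T_n(B)$ by a map that fixes $B$ and sends $N$ to a copy attached along $Z$.
Since $Z\le B_t$, this map sends $B_t\cup N$ into $T_n(B_t)$.

We may thus compute $\Lambda_{\vec B}(f)$ on the space $\Xi^n_{T_n(B)}=\Xi^{n+1}_B$.
There the factor for $\omega=0$ is $f$ itself.
A factor with $\omega_t=1$ depends only on the restriction to $\Xi^n_{T_n(B_t)}=\Xi^{n+1}_{B_t}$, so it defines an observable on $B_t$ in the limit system.
Hence $\Lambda_{\vec B}(f)=\E[fG]$ for a $\bigvee_t\F_{B_t}$-measurable $G$ with $|G|\le1$.
This proves \eqref{eq:flat}.
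\end{proof}

For a list that is not flat, the rest of the cube cannot be attached along the intersection of its terms, so this construction does not apply.
The next lemma shows that no further construction is needed.
The induction trades one arbitrary term of a list for a large number of flat ones.

\begin{lemma}\label{lem:main}
If all flat lists are good in a system, then all lists are good in it.
\end{lemma}

\begin{proof}
We prove the following statement by induction on $j$.
\begin{quote}
$(\mathrm S_j)$\quad For every $B\in\K$, every list $\vec B$ that is flat in $B$ and all $H_1,\dots,H_j\le B$, the list $(\vec B,H_1,\dots,H_j)$ is good.
\end{quote}
The hypothesis is $(\mathrm S_0)$.
Let $j\ge1$ and assume $(\mathrm S_0),\dots,(\mathrm S_{j-1})$.
By Lemma \ref{lem:flat}(a) and $(\mathrm S_{j-1})$,
\begin{equation}\label{eq:j}
\text{every list of $j$ substructures of any member of $\K$ is good.}
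\end{equation}
So we may assume that $\vec B=(B_1,\dots,B_m)$ with $m\ge1$.
Let $f$ be an observable on $B$ with $\Lambda_{(\vec B,H_1,\dots,H_j)}(f)\ne0$.
Call $fh_1\cdots h_j$ a \emph{modification} of $f$ if each $h_i$ is an observable on $H_i$.

We work in the cube $M=B^{\vec B}$.
We claim that for each $l=j,j-1,\dots,0$ there are modifications $f_\omega$ of $f$, for $\omega\in\{0,1\}^m$, and observables $a_i$ on $\tilde H_i$, for $i\le l$, such that
\begin{equation}\label{eq:l}
\E\Big[a_1\cdots a_l\prod_\omega\iota_\omega f_\omega\Big]\ne0.
\end{equation}

For $l=j$, Lemma \ref{lem:grid}(c) gives $\Lambda_{(\tilde H_1,\dots,\tilde H_j)}(\prod_\omega\iota_\omega f)\ne0$.
Applying \eqref{eq:j} to $M$ yields \eqref{eq:l} with $f_\omega=f$.

Now suppose that \eqref{eq:l} holds for some $l\ge1$.
The factor $a_l$ is an observable on $\tilde H_l$.
The other factors are observables on the substructures $\iota_\omega(B)$ and $\tilde H_1,\dots,\tilde H_{l-1}$.
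These meet $\tilde H_l$ in
\[ \big(\iota_\omega(H_l)\big)_{\omega},\quad \tilde H_l\cap\tilde H_1,\ \dots,\ \tilde H_l\cap\tilde H_{l-1}. \]
By Lemma \ref{lem:flat}(c) and (b), the first $2^m$ terms form a flat list in $\tilde H_l$.
The whole list is therefore good by $(\mathrm S_{l-1})$.
By Lemma \ref{lem:replace}(b), the expectation \eqref{eq:l} remains nonzero when $a_l$ is replaced by a suitable product
\[ \prod_\omega\iota_\omega h_\omega\cdot\prod_{i<l}b_i, \]
where $h_\omega$ is an observable on $H_l$ and $b_i$ is an observable on $\tilde H_l\cap\tilde H_i$.
Replacing $f_\omega$ by $f_\omega h_\omega$ and $a_i$ by $a_ib_i$ gives \eqref{eq:l} for $l-1$.
This proves the claim.

For $l=0$ we obtain $\E\prod_\omega\iota_\omega f_\omega\ne0$.
Let $C_t=\bigcup_{\omega_t=1}\iota_\omega(B)$.
This is a substructure of $M$ by Lemma \ref{lem:flat}(c), and it meets $\iota_0(B)$ in $\iota_0(B_t)$.
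Every factor with $\omega\ne0$ is an observable on some $C_t$.
After grouping and rescaling these factors, Lemma \ref{lem:CS} gives $\Lambda_{\vec B}(f_0)\ne0$.
By $(\mathrm S_0)$, there are observables $g_t$ on $B_t$ with $\E[f_0g_1\cdots g_m]\ne0$.
Since $f_0$ is a modification of $f$, this proves $(\mathrm S_j)$.
\end{proof}

It remains to turn the hidden states into independent random variables.

\begin{proof}[Proof of Theorem \ref{thm:free}]
Take the system of Lemma \ref{lem:saturate}.
By Lemma \ref{lem:main}, all lists are good in it.
Let $A\in\K$, let $Y_A$ be a random point of $\Xi_A$, and let $Y_B$ be its restriction to $B\le A$.
Order the substructures of $A$ by nondecreasing size.
The intersections of $B$ with its predecessors are exactly the proper substructures of $B$.
By Lemma \ref{lem:replace}(a),
\begin{equation}\label{eq:BN}
\text{the law of $Y_B$ given all its predecessors is its law given $(Y_C)_{C<B}$.}
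\end{equation}

For every $D\in\K$ with domain $\{1,\dots,n\}$, $n\geq 0$, fix a function $\Psi_D$ that samples $Y_D$ given $(Y_C)_{C<D}$.
From the variables $(U_{\vec e})_{\vec e\in\Ls(A)}$ we define points $Y'_B\in\Xi_B$ recursively.
Let $|B|=n$.
Among the $n!$ listings that enumerate $B$, let $\vec e$ be the one for which $U_{\vec e}$ is largest.
It is almost surely unique.
The variable $V=(U_{\vec e})^{n!}$ is uniform and independent of $\vec e$, and the pair $(\vec e,V)$ is independent of all earlier steps.
There is a unique $D$ on $\{1,\dots,n\}$ for which $i\mapsto e_i$ is an isomorphism onto $B$.
Transport $(Y'_C)_{C<B}$ to $D$ along this isomorphism, apply $\Psi_D(\cdot,V)$, and transport the result back to obtain $Y'_B$.

Isomorphisms preserve the measures of the system.
So for each value of $\vec e$, this step samples $Y_B$ given $(Y_C)_{C<B}$.
By \eqref{eq:BN} and induction, $(Y'_B)_{B\le A}$ is distributed as $(Y_B)_{B\le A}$.
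In particular, the world $\pi_A(Y'_A)$ has distribution $P_A$, and almost surely its restriction to each $B\le A$ is $\pi_B(Y'_B)$.

The point $Y'_B$ is a Borel function of the variables indexed by $\Ls(B)$, and this function commutes with isomorphisms.
For a representative $(B,\vec b)$, let $f_{R,B,\vec b}$ be the truth value of $R(\vec b)$ in $\pi_B(Y'_B)$, with value $0$ in case of ties.
The world induced on $A$ by this AHK model is almost surely $\pi_A(Y'_A)$.
\end{proof}

\section{Projectivity on algebraic domains}\label{sec:algebra}

A free amalgam of total structures is usually not total.
We now treat input classes in which the missing entries can be filled in, possibly after adding elements.
No canonical way of doing so is required.

\begin{definition}
A \emph{completion} of a structure $A$ in $\K$ is an injective map from $A$ to some $M\in\K$ that restricts to an embedding on every substructure of $A$ that belongs to $\K$.
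The input class $\K$ is \emph{completable} if it is contained in a free input class $\K^+$, all of whose members have a completion in $\K$.
\end{definition}

Free classes are trivially completable.
Recall that a \emph{quasigroup} is a total binary operation whose table is a Latin square.
A \emph{Steiner triple system} is a set of triples of points in which every two points lie in exactly one triple.
We regard it as the quasigroup with $aa=a$ in which $ab$ is the third point of the triple through $a\neq b$.

\begin{proposition}\label{prop:examples}
The class of all total structures, the class of quasigroups and the class of Steiner triple systems are completable.
\end{proposition}

\begin{proof}
In each case, let $\K^+$ be the class of all structures in the vocabulary, and let $A\in\K^+$.
For total structures, add one element to $A$ and use it for all undefined values.

For quasigroups, keep those entries of the table of $A$ that lie in a substructure which is a quasigroup.
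Suppose that $ab=c$ in one such substructure and $ab'=c$ in another.
Their intersection is a finite subset of a quasigroup closed under multiplication, hence a quasigroup, and it contains $a$ and $c$.
So it contains a solution of $ax=c$, which must equal both $b$ and $b'$.
The same applies to columns, so the entries form a partial Latin square.
By a theorem of Evans \cite{Evans60}, every finite partial Latin square extends to a finite Latin square on a larger set.

For Steiner triple systems, keep the triples that lie in a substructure of $A$ which is such a system.
Two points lie in at most one of these triples, since the third point is their product in $A$.
By a theorem of Treash \cite{Treash71}, every finite set of triples with this property extends to a finite Steiner triple system.
\end{proof}

Projectivity says that the joint distribution on several substructures is determined by the substructure that they generate together.
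On a completable class, much less information suffices.

\begin{proposition}\label{prop:local}
Let $(P)$ be a projective family on a completable class $\K$.
Let $B_1,\dots,B_k$ be common substructures of $M^0,M^1\in\K$.
Then the restrictions of the random world to $B_1,\dots,B_k$ have the same joint distribution under $P_{M^0}$ and $P_{M^1}$.
\end{proposition}

\begin{proof}
We may assume $k\ge1$.
Fix worlds $\mathfrak X_i\in\Omega_{B_i}$, and let $p_0$ and $p_1$ be the two probabilities that all of them occur.
Let $\delta>0$ and $I=\{1,\dots,n\}$.
Call $g:I^k\to\{0,1\}$ a \emph{test} if $g=g_1\cdots g_k$, where $g_i:I^k\to\{0,1\}$ does not depend on the $i$th coordinate.
There are at most $2^{kn^{k-1}}$ tests.
For independent uniform signs $\sigma(u)\in\{-1,1\}$ and a fixed test, Hoeffding's inequality shows that
\begin{equation}\label{eq:disc}
\Big|\sum_{u\in I^k}\sigma(u)g(u)\Big|\le\delta n^k
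\end{equation}
fails with probability at most $2e^{-\delta^2n^k/2}$.
For large $n$, we can therefore fix signs such that \eqref{eq:disc} holds for all tests.

Put $\varepsilon(u)=(1+\sigma(u))/2$, and form the grid of the structures $M^{\varepsilon(u)}$ along $B_1,\dots,B_k$.
It lies in $\K^+$ by Lemma \ref{lem:grid}(b), so it has a completion $\gamma$ into some $M\in\K$.
Every $\gamma\circ\iota_u$ is an embedding.
Draw a world from $P_M$, and let $g_i(u)$ indicate that its restriction to $B_i$ along $\gamma\circ\iota_u$ is $\mathfrak X_i$.
The restriction of $\iota_u$ to $B_i$ does not depend on $u_i$, so $g=g_1\cdots g_k$ is a random test.
By projectivity, $\E[g(u)]=p_{\varepsilon(u)}$.
Taking expectations in \eqref{eq:disc} gives
\[ \delta n^k\ge\Big|\sum_u\sigma(u)p_{\varepsilon(u)}\Big|=\Big|\frac{p_1-p_0}{2}\,n^k+\frac{p_1+p_0}{2}\sum_u\sigma(u)\Big|. \]
The constant test gives $|\sum_u\sigma(u)|\le\delta n^k$.
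Hence $|p_1-p_0|\le4\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:completable}
Every projective family on a completable input class has an AHK representation.
In particular, this holds for the total structures in any finite vocabulary, for the quasigroups and for the Steiner triple systems.
\end{theorem}

\begin{proof}
We extend $(P)$ to $\K^+$.
Given $A\in\K^+$, choose a completion $\gamma:A\to M$ and draw a world from $P_M$.
Declare $R(\vec a)$ true if $\gen{\vec a}\in\K$ and $R(\gamma(\vec a))$ holds in that world.

The resulting distribution does not depend on the completion.
Indeed, given two completions, we may rename elements so that both are inclusions, and apply Proposition \ref{prop:local} to the substructures of $A$ that belong to $\K$.
The composite of an embedding $B\to A$ with a completion of $A$ is a completion of $B$.
So we have defined a projective family on $\K^+$.
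It extends $(P)$, because the identity is a completion of each $A\in\K$.
Now apply Theorem \ref{thm:free}.
\end{proof}

\begin{example}
Consider a projective family on Steiner triple systems.
A unary intensional predicate has the form $f(U_{()},U_a)$.
So it is a mixture of independent coin tosses and ignores the triples altogether.
For distinct points $a,b$ with $c=ab$, a binary predicate has the form
\[ f\big(U_{()},\,U_a,U_b,U_c,\,U_{(a,b,c)},\dots,U_{(c,b,a)}\big). \]
The probability of a query made of $k$ such atoms is therefore determined by at most $k$ entries of the input table.
This holds even though three of the queried points may generate the whole input.
\end{example}

Some hypothesis on the algebraic laws is necessary, as the following familiar example shows.

\begin{example}\label{ex:vector}
On the finite vector spaces over $\mathbb F_2$, let $R$ be a uniformly random linear form.
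This family is projective.
All nonzero vectors generate isomorphic subspaces, and any two of these meet in $\{0\}$.
Under an AHK model, the values of $R$ on nonzero vectors would thus be exchangeable.
But $R(a)+R(b)+R(c)$ vanishes if $c=a+b$, whereas it is a fair coin if $a,b,c$ are linearly independent.
\end{example}

Recall that a probabilistic logic program is \emph{determinate} if every variable in the body of a clause occurs in its head \cite{JS18,W23}.
We allow bodies to contain negation, equality and $\LE$-terms, which are evaluated in the input.
A determinate program that defines each intensional predicate directly from the input and from probabilistic facts is projective, because a ground atom only consults the substructure generated by its arguments.
Up to approximation, there are no other projective families.

\begin{corollary}\label{cor:PLP}
Let $(P)$ be a projective family on a completable class of total structures, let $n\in\mathbb N$ and let $\delta>0$.
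There is a program of this kind whose distribution on $\Omega_A$ is within total variation distance $\delta$ of $P_A$ for all inputs $A$ with at most $n$ elements.
\end{corollary}

\begin{proof}
Only finitely many functions $f_{R,B,\vec b}$ of an AHK representation are used on these inputs, and each input has a bounded number of intensional atoms.
Each function agrees, outside a set of arbitrarily small measure, with a function of finitely many binary digits of its arguments.
By a union bound, it suffices to implement these approximations.
Represent the $i$th digit of the variables indexed by $m$-tuples by a probabilistic fact $0.5::u_{m,i}(x_1,\dots,x_m)$.
Every element of $B$ is the value of a term in $\vec b$.
In these terms, the isomorphism type of $(B,\vec b)$ is a finite conjunction of literals, and so is each digit pattern.
Write one clause for every type and every accepted pattern.
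\end{proof}

\section{Projectivity and relational constraints}\label{sec:denial}

One might try to avoid function symbols by storing the graph of a function as a relation and imposing a key constraint.
This changes the embeddings, since every subset becomes a substructure.
We show that the representation theorem does not survive the change.

\emph{In this section, $\LE$ consists of relation symbols of positive arity.}
Call an input class a \emph{denial class} if it is closed under disjoint unions and under deleting tuples from relations.
Such a class is specified by forbidding connected patterns of facts on distinct elements.
Keys, degree bounds and the absence of cycles are constraints of this kind.

\begin{theorem}\label{thm:denial}
Let $\K$ be a denial class.
All projective families on $\K$, for all choices of $\LI$, have an AHK representation if and only if $\K$ is free.
\end{theorem}

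\begin{proof}
Sufficiency is a case of Theorem \ref{thm:free}.
For necessity, we implement a Popescu--Rohrlich box \cite{PR94}.
Suppose that $\K$ is not free, and let $W\notin\K$ be a smallest free amalgam of two members of $\K$.
All proper substructures of $W$ are smaller free amalgams, and so they lie in $\K$.
Choose $x_0$ and $x_1$ on the two sides of $W$, outside the common part.
No fact of $W$ involves both.
Put $Z=W\setminus\{x_0,x_1\}$ and $B_i=Z\cup\{x_i\}\in\K$.

Let $A\in\K$, and let $z:Z\to A$ be an embedding, which we also regard as a tuple.
Call $x\in A$ an \emph{$i$-witness} for $z$ if sending $x_i$ to $x$ extends $z$ to an embedding of $B_i$.
No $z$ has a $0$-witness and a different $1$-witness, since deleting the facts that involve both would produce a copy of $W$ in a member of $\K$.

Let $Q$ be a unary intensional predicate, interpreted by independent fair coins.
Define $s(z)\in\mathbb F_2$ as follows.
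If $z$ has no witness, put $s(z)=0$.
Otherwise, there are two cases.
\begin{enumerate}[label=(\Roman*)]
\item If $B_0$ and $B_1$ are not isomorphic over $Z$, then all witnesses for $z$ are $i$-witnesses for a single $i$. Put $s(z)=i$.
\item If they are isomorphic over $Z$, then $z$ has exactly one witness $x$. Put $s(z)=Q(x)$.
\end{enumerate}
Toss a further fair coin $c(z,z')$ for every pair of embeddings of $Z$.
Define intensional relations $G$ and $G'$ of arity $2|Z|+1$ by
\begin{align*}
G(z,z',x)&=c(z,z') &&\text{if $x$ is a witness for $z$,}\\
G'(z,z',x')&=c(z,z')+s(z)s(z') &&\text{if $x'$ is a witness for $z'$,}
\end{align*}
and let all their other atoms be false.

This family is projective.
To see this, let $A'\le A$ and condition on $Q$.
The pairs $(z,z')$ in $A'$ then contribute independently.
If both $z$ and $z'$ have witnesses in $A'$, then $s(z)$ and $s(z')$ are the same in $A'$ as in $A$.
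If only one of them has, the atoms visible in $A'$ show a single fair coin, whatever the values of $s$.
If neither has, all these atoms are false.

Suppose that the family has an AHK representation.
By Corollary \ref{cor:extend}, it extends to all structures.
Consider the disjoint union of $W$ and a copy $W'$, and let $z,z'$ be the two inclusions of $Z$.
For all $i,j\in\{0,1\}$, the substructure $B_i\cup B'_j$ lies in $\K$.
So almost surely
\[ G(z,z',x_i)+G'(z,z',x'_j)=s_is'_j, \]
where $s_i=i$ and $s'_j=j$ in case (I), while $s_i=Q(x_i)$ and $s'_j=Q(x'_j)$ in case (II).
Adding the four equations gives $0=(s_0+s_1)(s'_0+s'_1)$.
In case (I) this is false.
In case (II), the substructure $\{x_0,x_1,x'_0,x'_1\}$ is a disjoint union of singletons from $\K$, so it lies in $\K$.
Its four values of $Q$ are therefore independent fair coins, and the equation fails with probability $1/4$.
\end{proof}

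\begin{example}
Store the brokers of Example \ref{ex:lead}.\ref{ex:broker} as a ternary relation whose first two columns form a key.
This is a denial class.
It is not free, since two brokers for the same pair cannot be amalgamated freely.
So it carries a projective family without an AHK representation.
The same tables, declared as a partial function, form the class of all structures, and Theorem \ref{thm:free} applies.
\end{example}

\section{Related work}

Projectivity was studied for random graph models by Shalizi and Rinaldo \cite{SR13}, and for statistical relational models by Jaeger and Schulte \cite{JS18,JS20}.
Our question starts from the structured setting of Weitk\"amper \cite{W23}, whose representation theorem concerns relational input.
The underlying results on exchangeable arrays are due to Aldous, Hoover and Kallenberg, and are presented in \cite{K05,Austin08}.

The closest results in probability concern relative exchangeability.
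Crane and Towsner \cite{CT18} and Ackerman \cite{Ack15} obtain local representations over relational structures with disjoint $n$-amalgamation for all $n$.
This hypothesis rules out that an element is determined by others.
Ackerman also connects representability with extendability, as in Corollary \ref{cor:extend}.
The hierarchical arrays of Austin and Panchenko \cite{AP14} and the DAG-exchangeable arrays of Jung, Lee, Staton and Yang \cite{JLSY21} correspond to particular inputs with unary functions.
Their random variables are indexed by a distributive lattice of downward closed sets.
Inputs with equivalence relations are treated in \cite{CT18b}.
Jahel and Tsankov \cite{JT22} prove a conditional independence theorem for pairs of algebraically closed sets in $\omega$-categorical structures.
Braunfeld, Jahel and Marimon \cite{BJM24} show, for many relational classes with forbidden substructures, that outputs of lower arity than the input are exchangeable.
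We are not aware of a published representation theorem that covers function symbols of arbitrary arity, quasigroups or Steiner triple systems.

Several of our tools come from elsewhere.
Free amalgamation with functions and the use of completions are taken from structural Ramsey theory \cite{EHN21,HN19}.
Lemma \ref{lem:CS} is the iterated Cauchy--Schwarz argument behind the box norms of Gowers \cite{Gowers07}.
Our cubes generalise the doubling construction used for linear hypergraphs in \cite{CHPS12}.
Enlarging a system until such averages are controlled by simple factors is the strategy of Austin \cite{Austin10} and Host \cite{Host09} in ergodic theory.
The functors $T_n$ are modelled on Kat\v{e}tov functors \cite{KM17}, and they take the place of the spare elements in classical proofs of the AHK theorem.
The union bound in Proposition \ref{prop:local} follows the method of Angel, Kechris and Lyons \cite{AKL14}, which is also used in \cite{BJM24}.
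The step specific to the present setting is Lemma \ref{lem:main}, which removes the need for distributivity.

\section{Conclusion}

Function symbols let a projective model follow references in its input, and so they admit models that the relational arity bound excludes.
Theorems \ref{thm:free} and \ref{thm:completable} show that this is all they add on free and on completable classes.
Every projective family there is computed from independent randomness on the substructures generated by single atoms.
Theorem \ref{thm:denial} shows that for this conclusion, a key has to be declared as a function.

Completability is a sufficient condition, and we do not claim that it is necessary.
The representation theorem holds for quasigroups and fails for vector spaces.
We leave open whether it holds for the class of all finite groups.

\begin{thebibliography}{99}

\bibitem{Ack15} N.~Ackerman, Representations of Aut(M)-invariant measures, arXiv:1509.06170 (2015).

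\bibitem{AKL14} O.~Angel, A.~S.~Kechris, R.~Lyons, Random orderings and unique ergodicity of automorphism groups, J. Eur. Math. Soc. 16 (2014).

\bibitem{Austin08} T.~Austin, On exchangeable random variables and the statistics of large graphs and hypergraphs, Probab. Surv. 5 (2008).

\bibitem{Austin10} T.~Austin, On the norm convergence of non-conventional ergodic averages, Ergodic Theory Dynam. Systems 30 (2010).

\bibitem{AP14} T.~Austin, D.~Panchenko, A hierarchical version of the de Finetti and Aldous--Hoover representations, Probab. Theory Related Fields 159 (2014).

\bibitem{BJM24} S.~Braunfeld, C.~Jahel, P.~Marimon, When invariance implies exchangeability (and applications to invariant Keisler measures), arXiv:2408.08370 (2024).

\bibitem{CHPS12} D.~Conlon, H.~H\`an, Y.~Person, M.~Schacht, Weak quasi-randomness for uniform hypergraphs, Random Structures Algorithms 40 (2012).

\bibitem{CT18} H.~Crane, H.~Towsner, Relatively exchangeable structures, J. Symb. Log. 83 (2018).

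\bibitem{CT18b} H.~Crane, H.~Towsner, Relative exchangeability with equivalence relations, Arch. Math. Logic 57 (2018).

\bibitem{EHN21} D.~M.~Evans, J.~Hubi\v{c}ka, J.~Ne\v{s}et\v{r}il, Ramsey properties and extending partial automorphisms for classes of finite structures, Fund. Math. 253 (2021).

\bibitem{Evans60} T.~Evans, Embedding incomplete Latin squares, Amer. Math. Monthly 67 (1960).

\bibitem{Gowers07} W.~T.~Gowers, Hypergraph regularity and the multidimensional Szemer\'edi theorem, Ann. of Math. 166 (2007).

\bibitem{Host09} B.~Host, Ergodic seminorms for commuting transformations and applications, Studia Math. 195 (2009).

\bibitem{HN19} J.~Hubi\v{c}ka, J.~Ne\v{s}et\v{r}il, All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms), Adv. Math. 356 (2019).

\bibitem{JS18} M.~Jaeger, O.~Schulte, Inference, learning, and population size: Projectivity for SRL models, arXiv:1807.00564 (2018).

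\bibitem{JS20} M.~Jaeger, O.~Schulte, A complete characterization of projectivity for statistical relational models, in: Proceedings of IJCAI 2020.

\bibitem{JT22} C.~Jahel, T.~Tsankov, Invariant measures on products and on the space of linear orders, J. \'Ec. polytech. Math. 9 (2022).

\bibitem{JLSY21} P.~Jung, J.~Lee, S.~Staton, H.~Yang, A generalization of hierarchical exchangeability on trees to directed acyclic graphs, Ann. H. Lebesgue 4 (2021).

\bibitem{K02} O.~Kallenberg, Foundations of Modern Probability, 2nd ed., Springer, 2002.

\bibitem{K05} O.~Kallenberg, Probabilistic Symmetries and Invariance Principles, Springer, 2005.

\bibitem{KM17} W.~Kubi\'s, D.~Ma\v{s}ulovi\'c, Kat\v{e}tov functors, Appl. Categ. Structures 25 (2017).

\bibitem{PR94} S.~Popescu, D.~Rohrlich, Quantum nonlocality as an axiom, Found. Phys. 24 (1994).

\bibitem{SR13} C.~R.~Shalizi, A.~Rinaldo, Consistency under sampling of exponential random graph models, Ann. Statist. 41 (2013).

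\bibitem{Treash71} C.~Treash, The completion of finite incomplete Steiner triple systems with applications to loop theory, J. Combin. Theory Ser. A 10 (1971).

\bibitem{W23} F.~Weitk\"amper, Projective families of distributions revisited, Int. J. Approx. Reason. 162 (2023).

\end{thebibliography}

\end{document}
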